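# On Optimal Improvement Operators for Regularized Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit rates known for entropy-regularized federated policy gradient rely on a server step that lifts small action probabilities. This step never lowers the value, although it does not look at the environment. We determine exactly how much such a step can achieve. For every strongly convex regularizer, we characterize the valid projections and identify an optimal one. The action distributions that it must leave untouched are, up to closure, exactly those played by optimal federated policies, and two agents suffice to produce them. For entropy, the optimal threshold does not depend on the number of states, which removes an exponential factor from the known rates. Finally, one bit of memory eliminates the gap between the federated and single-agent thresholds.

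## 1 INTRODUCTION

In federated reinforcement learning (FRL), agents in different Markov decision processes (MDPs) train one shared policy through a server that sees none of the MDPs. Labbi et al. (2025) proved global convergence rates for the entropy-regularized softmax method RS-FedPG. Their explicit constants rest on an unusual step. After each round, the server raises small probabilities to a threshold $\tau_\lambda$, and no agent's regularized value decreases. The resulting rate is proportional to $\tau_\lambda^2$, which is exponentially small in the number of states. Separately, they show that optimal shared policies can be structurally different from single-agent ones.

In this paper, we ask **how far a policy can be improved without looking at the environment**. The answer joins these two topics. One might expect that only distributions that are optimal in some MDP need to be spared. This is false, even if the operator is only ever applied to one MDP. The exact obstruction is optimality for a *federation*.

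| Operator | Memory | $\log(1/\text{guaranteed probability})$ | Optimal |
|---|---|---|---|
| Labbi et al. (2025) | none | $\ge\dfrac{16+8\gamma\lambda\log A}{\lambda(1-\gamma)^2\rho_{\min}}$ | no |
| Theorems 4.2 and 5.1 | none | $\le\dfrac{1+\gamma\lambda\log A}{\lambda(1-\gamma)}+\log A$ | yes |
| Theorem 6.2 | one bit | $\le\dfrac{1}{\lambda(1-\gamma)}+\log A$ | yes, for any memory |

*Table 1: Operators for entropy regularization with $A$ actions, discount $\gamma$ and temperature $\lambda$. The smallest initial probability satisfies $1/\rho_{\min}\ge|\mathcal S|$. Optimality refers to the exact thresholds, among those valid for all state spaces.*

Our contributions are the following.

- We characterize the projections that improve every policy in every MDP, and find the one with the smallest range.
- We compute its threshold for entropy. This makes the bound for RS-FedPG polynomial in $1/\rho_{\min}$, with a heterogeneity floor that is polynomial in all parameters.
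- We prove a complete class theorem that identifies this range with the action distributions of optimal federated policies. In particular, two agents whose own optimal policies are almost uniform can have a shared optimum that is almost deterministic at some state.
- We show that one bit of memory restores the single-agent threshold, whereas a clock does not.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 treats general regularizers, Section 5 analyzes RS-FedPG, and Section 6 gives the structural results. Complete proofs are in the appendices.

## 2 RELATED WORK

**Improvement Operators.** Classical policy improvement uses the action values of the MDP at hand (Geist et al., 2019). The closest work is Lemma 5.2 of Labbi et al. (2025), whose environment-independent operator controls the non-uniform Łojasiewicz coefficient of Mei et al. (2020). The device has since been used for $f$-divergence regularizers and for actor-critic methods (Labbi et al., 2026a,b). These works give sufficient thresholds. We know of no earlier characterization or optimality result.

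**Federated RL.** Jin et al. (2022) showed that the optimal shared policy depends on the initial distribution. Randomization and time dependence can help in a given partially observed or multi-environment problem (Singh et al., 1994; Ghosh et al., 2021; Labbi et al., 2025). White (1982) found a related effect for deterministic policies with several objectives. In Section 6, a single policy with memory is better in *all* MDPs at once.

**Admissibility and Clipping.** Wald (1950) identified undominated decision rules with limits of Bayes rules. A federation plays the role of a prior here, but Wald's convexity argument is unavailable for stationary policies. Our projection is the minimization behind Ekeland's (1974) principle. For entropy it is a two-sided clipping, as in Huber (1965) and Ho and Yeung (2010). Theorem 6.3 uses the sequence form of strategies (von Stengel, 1996) and the inversion of the soft Bellman equation (Cao et al., 2021).

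## 3 PRELIMINARIES

**Problem Setting.** Fix $A\ge2$ actions, their probability simplex $\Delta$, and $\gamma\in(0,1)$. Write $\Gamma=\gamma/(1-\gamma)$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. An MDP on a finite set $\mathcal S$ has a kernel $P$ and rewards $r\in[0,1]$. A stationary policy consists of *rows* $\pi_s\in\Delta$.

Throughout, the regularizer $\Omega:\Delta\to[0,\infty)$ is continuous and strongly convex, and vanishes at some $u\in\Delta$. The value of a policy is

$$V^\pi(s)=\mathbb E_s^\pi\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)-\Omega(p_t)\big],$$

where $p_t$ is the law of $a_t$ given the history. For stationary $\pi$, set $Q^\pi=r+\gamma PV^\pi$. The *entropy case* is $\Omega=\lambda\,\mathrm{KL}(\cdot\|u)$ with $u$ uniform. Its value differs from that of Labbi et al. (2025) by a constant.

A *federation* consists of $M$ MDPs $(P_c,r_c)$ on $\mathcal S$ and a common initial law $\rho$ with $\rho_{\min}>0$. We put

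$$J_c(\pi)=\langle\rho,V_c^\pi\rangle,\qquad J=\frac1M\sum_cJ_c,\qquad J^\star=\frac1M\sum_c\max_\pi J_c(\pi).$$

Let $\varepsilon_P$ and $\varepsilon_r$ be the maxima of $\|P_c(\cdot|s,a)-P_{c'}(\cdot|s,a)\|_1$ and $|r_c(s,a)-r_{c'}(s,a)|$.

**Improvement Rules.** A policy $\pi'$ *dominates* $\pi$ if $V^{\pi'}(s)\ge V^\pi(s)$ for every MDP on $\mathcal S$ and every $s$. A map $U:\Delta\to\Delta$ acts on stationary policies row by row. It is an *improvement rule* if $U\pi$ dominates $\pi$ for all $\mathcal S$ and $\pi$. It is a *projection* if $U\circ U=U$.

**Single-Agent Optima.** The greedy map $g(Q)=\arg\max_p\{\langle p,Q\rangle-\Omega(p)\}$ is continuous. By strong convexity, there is $\sigma>0$ such that

$$D_Q(q):=\Omega(q)-\Omega(g(Q))-\langle q-g(Q),Q\rangle\ \ge\ \sigma\,\mathrm{TV}(q,g(Q))^2. \tag{1}$$

Define

$$K_x=g([0,x]^A),\qquad x_1=\frac1{1-\gamma}.$$

The rows of single-agent optimal policies form exactly $K_{x_1}$. Indeed, always playing $u$ has nonnegative value, so optimal action values lie in $[0,x_1]$. Conversely, let $\alpha\in[0,1]^A$. Suppose that action $a$ pays $\alpha_a$ and leads to an absorbing state of reward $1$ with probability $\alpha_a$, and otherwise to one of reward $0$. The unique optimal row is then $g(x_1\alpha)$.

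## 4 IMPROVEMENT RULES UNDER GENERAL REGULARIZERS

**Clipping.** For $x\ge0$, let

$$\mathcal C_x(p)=\arg\min_{q\in\Delta}\{\Omega(q)+x\,\mathrm{TV}(p,q)\}.$$

**Lemma 4.1.** *(a) We have $p\in K_x$ if and only if $\Omega(p)-\Omega(q)\le x\,\mathrm{TV}(p,q)$ for all $q$. In that case, the inequality is strict for $q\ne p$.*

*(b) The map $\mathcal C_x$ is a projection onto $K_x$, and $\Omega(p)-\Omega(\mathcal C_xp)\ge x\,\mathrm{TV}(p,\mathcal C_xp)$, strictly if $p\notin K_x$.*

**The Optimal Rule.** Define

$$\Phi(x)=\frac{1+\gamma\max_{p\in K_x}\Omega(p)}{1-\gamma},\qquad x_\star=\min\{x\ge0:\Phi(x)\le x\}. \tag{2}$$

The function $\Phi$ is continuous, nondecreasing and bounded, with $\Phi(0)=x_1$. Hence $x_\star$ is its least fixed point, and $x_\star\ge x_1$.

**Theorem 4.2 (Optimal improvement rule).**

*(a) A projection $U$ is an improvement rule if and only if, for all $p\in\Delta$,*

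$$\Omega(p)-\Omega(Up)\ge x_U\,\mathrm{TV}(p,Up),\qquad\text{where } x_U=\frac{1+\gamma\sup_{q:\,Uq=q}\Omega(q)}{1-\gamma}. \tag{3}$$

*(b) The projection $\mathcal C_{x_\star}$ is an improvement rule. In every MDP, it strictly increases the value of each state whose row it changes.*

*(c) Every improvement rule, whether or not it is a projection, fixes each point of $K_{x_\star}$.*

***Sketch of proof.*** The action values of $U\pi$ lie in an interval of length $x_U$. Condition (3) therefore says that the saving in $\Omega$ pays for the mass moved. A three-state MDP attains this interval, so (3) is also necessary. By Lemma 4.1, $U$ then fixes $K_{x_U}$, which forces $\Phi(x_U)\le x_U$. Appendix A gives the details. □

## 5 ANALYSIS OF RS-FEDPG

This section concerns the entropy case. Its proofs are in Appendix B.

### 5.1 The Optimal Threshold

Here $K_x=\{p:\max_ap_a\le e^{x/\lambda}\min_ap_a\}$, and

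$$\mathcal C_x(p)_a=\min\{\max\{p_a,m\},\,me^{x/\lambda}\}, \tag{4}$$

where $m>0$ makes the entries sum to one. With $y_\star=x_\star/\lambda$, the smallest probability in $K_{x_\star}$ is

$$\tau_\star=\frac1{1+(A-1)e^{y_\star}}.$$

**Theorem 5.1 (Explicit threshold).** *Let $\bar y=\frac{1+\gamma\lambda\log A}{\lambda(1-\gamma)}$. Then $\frac1{\lambda(1-\gamma)}<y_\star<\bar y$. If $\gamma\ge0.95$, there is a temperature $\lambda_c=\lambda_c(\gamma,A)$ with*

$$\frac{3\gamma}{8(1-\gamma)^2}\le\lambda_c\le\frac{\gamma}{2(1-\gamma)^2}$$

*such that $y_\star>\bar y-1$ for $\lambda<\lambda_c$, and $y_\star<11(1-\gamma)/\gamma$ for $\lambda\ge\lambda_c$.*

The optimal threshold thus jumps at $\lambda_c$, from order $1/A$ to a value exponentially small in the horizon.

### 5.2 Convergence Rate

**Lemma 5.2.** *If the softmax policy $\pi_\theta$ has all its rows in $K_{x_\star}$, then $\|\nabla J(\theta)\|_2^2\ge2\mu_\star\,(J^\star-J(\theta)-\mathsf F)$, where*

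$$\mu_\star=\lambda(1-\gamma)\rho_{\min}^2\tau_\star^2,\qquad \mathsf F=\frac{(2\varepsilon_r+x_\star\varepsilon_P)^2}{4\lambda(1-\gamma)^3}.$$

In a round of RS-FedPG, each agent takes $H$ stochastic gradient steps of size $\eta$ from $\theta^r$. The server averages the results into $\bar\theta^{r+1}$ and applies its operator.

We use the descent lemma of Labbi et al. (2025, Lemma 4.1, in its appendix form). Let $L_1,L_2,L_3$ bound the first three derivatives of each $J_c$, with $L_2$ also a Lipschitz constant for the mean gradient estimator. Let $\zeta$ bound $\|\nabla J_c-\nabla J\|$. Let $\beta$ and $\sigma_p^p$ bound the estimator's bias and $p$-th central moment. Their values for these constants do not depend on $|\mathcal S|$, $\rho$ or the operator, and satisfy $L_2\ge\lambda$. If $\eta HL_2\le1/6$ and $32\eta^2H^2L_3^2L_1^2\le L_2^2$, the lemma gives

$$\mathbb E[J(\bar\theta^{r+1})\mid\theta^r]\ge J(\theta^r)+\frac{\eta H}4\|\nabla J(\theta^r)\|_2^2-c_0\eta H\mathcal E, \tag{5}$$

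where $c_0$ is an absolute constant and

$$\mathcal E=\frac{\eta L_2\sigma_2^2}{M}+\beta^2+H(H-1)\big(\eta^2L_2^2\zeta^2+\eta^4L_3^2\sigma_4^4\big).$$

**Corollary 5.3 (Rate with the optimal operator).** *Start from $\theta^0=0$ and set $\theta^{r+1}=\log(\mathcal C_{x_\star}\pi_{\bar\theta^{r+1}})$. Under the step-size conditions above,*

$$\mathbb E[J^\star-J(\theta^R)]\le\Big(1-\frac{\eta H\mu_\star}2\Big)^R\big(J^\star-J(\theta^0)\big)+\mathsf F+\frac{2c_0\mathcal E}{\mu_\star}.$$

The earlier bound has $\tau_\lambda^2/|\mathcal S|$ in place of $\tau_\star^2$, so its complexity is exponential in $1/\rho_{\min}$. Its heterogeneity floor contains the same exponential factor. The floor $\mathsf F$ is polynomial, and $\mathcal E$ vanishes with the step size and the truncation bias.

## 6 STRUCTURE OF UNDOMINATED POLICIES

Theorem 4.2 concerns rules that act row by row. The next result shows that no other operator on stationary policies does better. Proofs for this section are in Appendices C and D.

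**Theorem 6.1 (Complete class).** *(a) In every federation, every maximizer of $J$ over stationary policies has all its rows in $K_{x_\star}$.*

*(b) Let $x<x_\star$ and $p\in K_x$. There is a federation of two agents, with uniform $\rho$, whose unique stationary maximizer $\pi^\star$ has $p$ as a row. No other policy that depends only on the state and the time dominates $\pi^\star$.*

***Sketch of proof.*** One agent forces a biased row at some state. For the other agent, that state is a trap where the regularization cost is paid forever. It avoids the trap by forcing a more biased row at a second state, which is a trap for the first agent. Alternating the roles iterates $\Phi$. □

The rows of optimal federated policies are therefore dense in $K_{x_\star}$. Any operator that never decreases $J$ must fix $\pi^\star$, even if it couples states or knows the MDPs. Hence no threshold above $\tau_\star$ is valid for all state spaces.

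**Example.** Take the entropy case with $A=2$, $\gamma=0.99$ and $\lambda=1000$. In every single MDP, all optimal action probabilities lie in $[0.475,0.525]$. By Theorems 5.1 and 6.1, there are two agents whose shared optimal policy gives some action a probability below $10^{-29}$.

**One Bit of Memory.** Given a stationary $\pi$, let $q_s=\mathcal C_{x_1}(\pi_s)$. Define a policy $\pi^\flat$ with one bit, initially on.

- While the bit is on, draw $a\sim q_s$ at the current state $s$. Keep the bit on with probability $\min\{1,\pi_s(a)/q_s(a)\}$.
- Once the bit is off, play $u$ forever.

This is the maximal coupling of $q_s$ with $\pi_s$, followed until their first disagreement. It draws actions only from distributions in $K_{x_1}$.

**Theorem 6.2 (One bit suffices).** *In every MDP and at every state,*

$$V^{\pi^\flat}(s)-V^\pi(s)\ge\Omega(\pi_s)-\Omega(q_s)-x_1\mathrm{TV}(\pi_s,q_s)\ge0.$$

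*The last inequality is strict if $\pi_s\notin K_{x_1}$.*

The three-state MDP of Section 3 shows that no amount of memory allows a smaller set than $K_{x_1}$.

In the entropy case, we may choose $p\notin K_{x_1}$ in Theorem 6.1. No other stationary or time-varying policy then dominates $\pi^\star$. Yet one fixed policy with a bit of memory has strictly larger value in every federation on the same state space.

With unrestricted memory, we can classify whole policies. In the entropy case, for a stationary $\pi$ with positive entries, let

$$\ell_s^+=\lambda\log\big(A\max_a\pi_s(a)\big),\qquad \ell_s^-=-\lambda\log\big(A\min_a\pi_s(a)\big),\qquad \ell^\pm=\min_s\ell_s^\pm .$$

**Theorem 6.3 (Complete class with memory).** *Assume that the minima $\ell^+$ and $\ell^-$ can be attained at two different states, as is always the case after duplicating a state. The following are equivalent.*

1. *The policy $\pi$ is optimal from every state in some MDP on $\mathcal S$.*
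2. *There is no state from which one history-dependent policy is strictly better than $\pi$ in every MDP on $\mathcal S$.*
3. $\displaystyle\max_s(\ell_s^++\ell_s^-)\le\frac{1-\gamma(\ell^++\ell^-)}{1-\gamma}.$

Thus, if each MDP admits a better policy than $\pi$, a single policy is better in all of them.

## 7 CONCLUSION

The limit of environment-independent improvement is set by optimal federated policies when memory is unavailable, and by optimal single-agent policies when one bit is allowed. The optimal memoryless operator is explicit, and it removes the exponential dependence on the number of states from the rate of RS-FedPG. The threshold remains exponential in $1/(\lambda(1-\gamma))$, which three states already force. Our matching federations are strongly heterogeneous and may be large. We have not determined the exact threshold for a prescribed number of states or level of heterogeneity.

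## A Improvement rules

**Proof of Lemma 4.1.** (a) Note that $x\,\mathrm{TV}(p,q)=\max_{Q\in[0,x]^A}\langle p-q,Q\rangle$. If $p=g(Q)$ with $Q\in[0,x]^A$, then

$$\Omega(q)+x\,\mathrm{TV}(p,q)\ge\Omega(p)+D_Q(q).$$

By (1), this gives the inequality and its strictness.

Conversely, suppose that $\min_q\max_{Q\in[0,x]^A}\{\Omega(q)+\langle p-q,Q\rangle\}\ge\Omega(p)$. The expression is continuous, convex in $q$ and linear in $Q$, and both sets are compact and convex. The minimax theorem gives one $Q$ for which the inequality holds for all $q$. This means $p=g(Q)$.

(b) Let $p'=\mathcal C_xp$. For every $q$, minimality and the triangle inequality give

$$\Omega(p')-\Omega(q)\le x\,\mathrm{TV}(p,q)-x\,\mathrm{TV}(p,p')\le x\,\mathrm{TV}(p',q).$$

So $p'\in K_x$ by (a). Part (a) also shows that $\mathcal C_x$ fixes $K_x$. Comparing the unique minimizer $p'$ with the candidate $p$ gives the remaining claim. □

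**Proof of Theorem 4.2.** *(Sufficiency of (3).)* Let $\pi'=U\pi$ and $\kappa=\sup_{Uq=q}\Omega(q)$. The rows of $\pi'$ are fixed by $U$, so $-\kappa x_1\le V^{\pi'}\le x_1$. Hence $Q^{\pi'}$ takes values in $[-\Gamma\kappa,x_1]$, an interval of length $x_U$. It follows that

$$e(s):=\langle\pi'_s-\pi_s,Q^{\pi'}(s,\cdot)\rangle+\Omega(\pi_s)-\Omega(\pi_s')\ge\Omega(\pi_s)-\Omega(\pi'_s)-x_U\mathrm{TV}(\pi_s,\pi'_s)\ge0.$$

Subtracting the Bellman equations gives $V^{\pi'}-V^\pi=e+\gamma P_\pi(V^{\pi'}-V^\pi)$, where $P_\pi$ is the transition matrix under $\pi$. Therefore

$$V^{\pi'}-V^\pi=\sum_{t\ge0}\gamma^tP_\pi^te\ge e\ge0.$$

For $U=\mathcal C_{x_\star}$ we have $x_U=\Phi(x_\star)=x_\star$. Lemma 4.1(b) then proves (b), including strictness.

*(Necessity of (3).)* Let $U$ be any improvement rule. A one-state MDP with zero reward shows that $Uu=u$.

Fix $p\in\Delta$ and a fixed point $q$ of $U$. Take three states $s,+,-$ with rows $p,u,q$. The states $+$ and $-$ are absorbing, with rewards $1$ and $0$. At $s$, the actions with $p_a>(Up)_a$ pay $1$ and lead to $+$. The others pay $0$ and lead to $-$. Then

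$$0\le V^{U\pi}(s)-V^\pi(s)=\Omega(p)-\Omega(Up)-\frac{1+\gamma\Omega(q)}{1-\gamma}\mathrm{TV}(p,Up).$$

Taking the supremum over $q$ gives (3).

*(Part (c).)* The preceding argument did not use that $U$ is a projection. By (3) and the strict inequality in Lemma 4.1(a), $U$ fixes $K_{x_U}$. The definition of $x_U$ then gives $x_U\ge\Phi(x_U)$. So $x_U\ge x_\star$, and $U$ fixes $K_{x_\star}$. □

## B Analysis of RS-FedPG

**Proof of (4).** A normalizing $m$ exists by the intermediate value theorem. Let $q$ be the right side of (4), and let $Q=\lambda\log(q/m)\in[0,x]^A$, so that $q=g(Q)$. We have $Q_a=x$ where $p_a>q_a$, and $Q_a=0$ where $p_a<q_a$. Hence, for every $q'$,

$$\Omega(q')+x\,\mathrm{TV}(p,q')\ge\Omega(q')+\langle p-q',Q\rangle\ge\Omega(q)+\langle p-q,Q\rangle=\Omega(q)+x\,\mathrm{TV}(p,q).\qquad\square$$

**Proof of Theorem 5.1.** Put

$$k(y)=\max_{p\in K_{\lambda y}}\mathrm{KL}(p\|u),\qquad G(y)=y-\Gamma k(y),\qquad y_1=x_1/\lambda.$$

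By (2), $y_\star$ is the least $y$ with $G(y)\ge y_1$, and $y_\star=y_1+\Gamma k(y_\star)$. Since $0<k(y)<\log A$ for $y>0$, we get $y_1<y_\star<\bar y$. From now on, assume $\gamma\ge0.95$, so that $\Gamma\ge19$.

For $\alpha\in[0,1]^A$ and $p_t\propto e^{t\alpha}$, we have $\frac{d}{dt}\mathrm{KL}(p_t\|u)=t\operatorname{Var}_{p_t}(\alpha)\le t/4$. Thus $k(y)\le y^2/8$. Taking for $\alpha$ the indicator of $j\le\lfloor A/2\rfloor$ actions gives

$$k(y)\ge k_j(y):=\int_0^yt\,\phi(t-b_j)\,dt,\qquad b_j=\log\frac{A-j}j,\qquad\phi(z)=\frac{e^z}{(1+e^z)^2}.$$

We use three elementary facts:

- $\phi(z)\ge3/16$ for $|z|\le\log3$;
- $0\le b_{\lfloor A/2\rfloor}\le\log2$;
- $0<b_{j-1}-b_j\le\log2+\log\frac32=\log3$ for $2\le j\le\lfloor A/2\rfloor$.

*(Small $y$.)* For $y\le1$, the choice $j=\lfloor A/2\rfloor$ gives $k(y)\ge3y^2/32$. Therefore

$$y-\Gamma y^2/8\le G(y)\le y-3\Gamma y^2/32\qquad(0\le y\le1). \tag{6}$$

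It follows that $G_c:=\max_{[0,1]}G$ lies in $[2/\Gamma,\,8/(3\Gamma)]$.

*(Intermediate $y$.)* For $1\le y\le b_1+\log3$, choose the largest $b_j\le y$. Then $|t-b_j|\le\log3$ on $[y-1,y]$. Hence $k_j(y)\ge\frac3{16}(y-\frac12)\ge\frac{3y}{32}$, and so $\Gamma k_j(y)>y$. At the right endpoint, the chosen index is $j=1$.

*(Large $y$.)* Let $y_2=\Gamma\log A-1$, which exceeds $b_1+\log3$. With $z=(A-1)e^{-y}$,

$$k_1(y)=\log A-\log(1+z)-\frac{yz}{1+z}\ge\log A-(1+y)z.$$

At $y=y_2$, we have $\Gamma(1+y)z\le e\Gamma^2A^{2-\Gamma}\le e\Gamma^22^{2-\Gamma}<1$. Thus $\Gamma k_1(y_2)>y_2$.

The function $t\phi(t-b_1)$ is log-concave. So $\Gamma k_1(y)-y$ starts at zero and is successively nonincreasing, increasing and nonincreasing. Its positivity set is therefore an interval, which contains $[b_1+\log3,\,y_2]$. Together with the previous step, this gives $G<0$ on $[1,y_2]$.

*(Conclusion.)* Set $\lambda_c=x_1/G_c$, which satisfies the stated bounds. If $\lambda\ge\lambda_c$, then $y_1\le G_c$ and $y_\star\le1$. Since $G(y_\star)>0$, (6) gives $y_\star<32/(3\Gamma)<11/\Gamma$. If $\lambda<\lambda_c$, then $y_\star>y_2$, and

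$$y_\star=y_1+\Gamma k(y_\star)\ge y_1+\Gamma k_1(y_2)>\bar y-1.\qquad\square$$

**Proof of Lemma 5.2.** Write $\pi=\pi_\theta$, and let $\operatorname{osc}$ denote maximum minus minimum. The advantage

$$B_c(s,a)=Q_c^\pi(s,a)-\lambda\log(A\pi_s(a))-V_c^\pi(s)$$

has mean zero under $\pi_s$. By Mei et al. (2020, Lemma 10),

$$\frac{\partial J_c}{\partial\theta(s,a)}=d_c(s)\,\pi_s(a)\,B_c(s,a),\qquad d_c(s)=\sum_{t\ge0}\gamma^t\,\mathbb P_c(s_t=s)\ge\rho_{\min}.$$

Let $\bar B(s,\cdot)$ be the average of the $B_c(s,\cdot)$ with weights proportional to $d_c(s)$, and let $o=\max_s\operatorname{osc}\bar B(s,\cdot)$. Since $\|v\|_2^2\ge\operatorname{osc}(v)^2/2$ for every vector $v$,

$$\|\nabla J(\theta)\|_2^2\ge\rho_{\min}^2\tau_\star^2\,o^2/2. \tag{7}$$

The rows of $\pi$ lie in $K_{x_\star}$, so $\gamma\operatorname{osc}V_c^\pi\le x_\star$. Subtracting the Bellman equations of two agents gives

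$$\|Q_c^\pi-Q_{c'}^\pi\|_\infty\le\varepsilon_r+\tfrac12x_\star\varepsilon_P+\gamma\|Q_c^\pi-Q_{c'}^\pi\|_\infty.$$

Consequently, $\operatorname{osc}B_c(s,\cdot)\le o+\xi$ with $\xi=(2\varepsilon_r+x_\star\varepsilon_P)/(1-\gamma)$.

The Bellman optimality residual of $V_c^\pi$ at $s$ equals $\lambda\log\sum_a\pi_s(a)e^{B_c(s,a)/\lambda}$. It is nonnegative, and at most $(o+\xi)^2/(8\lambda)$ by Hoeffding's lemma. The optimality operator is a $\gamma$-contraction, so

$$J^\star-J(\theta)\le\frac{(o+\xi)^2}{8\lambda(1-\gamma)}\le\frac{o^2}{4\lambda(1-\gamma)}+\mathsf F.$$

Combining this with (7) proves the lemma. □

**Proof of Corollary 5.3.** Every $\pi_{\theta^r}$ has its rows in $K_{x_\star}$, and $J(\theta^{r+1})\ge J(\bar\theta^{r+1})$ by Theorem 4.2. Put $e_r=\mathbb E[J^\star-J(\theta^r)]-\mathsf F$. By (5) and Lemma 5.2,

$$e_{r+1}\le(1-\eta H\mu_\star/2)\,e_r+c_0\eta H\mathcal E.$$

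The factor lies in $(0,1)$ because $\mu_\star\le\lambda\le L_2$. Iterating gives the bound. □

## C Optimal federated policies

**Proof of Theorem 6.1.** Part (a) follows from Theorem 4.2(b) and $\rho_{\min}>0$. We prove (b).

*(Target rows.)* The continuous function $\Phi(z)-z$ is positive on $[0,x]$. Choose $n$ so that $x/n$ is below its minimum, and put $z_k=kx/n$. For $0\le k<n$, let $p^k$ maximize $\Omega$ on $K_{z_k}$, so that $p^0=u$. Let $p^n=p$. For $1\le k\le n$, write $p^k=g(z_k\alpha^k)$ with $\alpha^k\in[0,1]^A$. Then

$$X_k:=\frac{1+\gamma\Omega(p^{k-1})}{1-\gamma}=\Phi(z_{k-1})>z_k.$$

*(Weights.)* For $L\ge1$, let $w_k=L^{n+1-k}$. Going backward from $k=n$, define

$$W_k=w_k+x_1+\Gamma w_{k+1}\big(1-\langle p^{k+1},v^{k+1}\rangle\big),\qquad v^k=\frac{W_kz_k}{w_kX_k}\,\alpha^k,$$

where the last term of $W_n$ is omitted. If $k=n$ or $v^{k+1}\in[0,1]^A$, then $1\le W_k/w_k\le1+2x_1/L$. Since $z_k<X_k$, every $v^k$ lies in $[0,1]^A$ once $L$ is large. We also require $L\ge4\Gamma+2\Gamma^2x^2/\sigma^2$.

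*(The two MDPs.)* The states are $+,s_0,\dots,s_n$ and $N$ entry states. For $k\ge1$, agent $c\in\{1,2\}$ *owns* $s_k$ if $k\equiv c\pmod2$.

- For both agents, $+$ is absorbing with reward $1$, and $s_0$ is absorbing with reward $0$.
- For the owner of $s_k$, action $a$ pays $v_a^k$. It leads to $+$ with probability $v_a^k$, and otherwise to $s_{k-1}$.
- For the other agent, $s_k$ is absorbing with reward $0$.
- Entry states pay $0$. Whatever the action, they lead to each owned $s_k$ with probability $(w_k-1)/(\gamma N)$, and otherwise to $+$.

We take $N$ large enough for the last line to define a distribution, and let $\rho$ be uniform.

*(The objective.)* The rows at $+$, $s_0$ and the entry states affect neither rewards nor transitions. If one of them differs from $u$, replacing it by $u$ strictly increases $J$. So fix them to $u$, and write $\pi_k=\pi_{s_k}$.

The owner of $s_k$ is absorbed at $s_{k-1}$ with zero reward. Counting the entry states, its value at $s_k$ has total weight $w_k$. Thus, up to an additive constant, $2|\mathcal S|J(\pi)$ equals

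$$F(\pi)=\sum_{k=1}^nw_k\Big[\langle\pi_k,v^k\rangle\frac{1+\gamma\Omega(\pi_{k-1})}{1-\gamma}-\Gamma\Omega(\pi_{k-1})-\Omega(\pi_k)\Big]-x_1\sum_{k=1}^n\Omega(\pi_k).$$

*(Global optimality.)* Let $\pi^\star$ have the rows $p^k$. Put

$$m_k=\langle\pi_k-p^k,v^k\rangle,\qquad\omega_k=\Omega(\pi_k)-\Omega(p^k),\qquad\delta_k=\mathrm{TV}(\pi_k,p^k),\qquad D_k=D_{z_k\alpha^k}(\pi_k).$$

Expanding $F$ gives the identity

$$F(\pi)-F(\pi^\star)=\sum_{k=1}^n(w_kX_km_k-W_k\omega_k)+\Gamma\sum_{k=2}^nw_km_k\omega_{k-1}.$$

By the definition of $v^k$, the $k$-th term of the first sum equals $-W_kD_k$, which is at most $-w_kD_k$.

For the second sum, we have $|m_k|\le\delta_k\le1$ and $|\omega_{k-1}|\le D_{k-1}+x\delta_{k-1}$. Young's inequality and (1) give

$$\Gamma|m_k\omega_{k-1}|\le\Gamma D_{k-1}+\frac\sigma2\delta_k^2+\frac{\Gamma^2x^2}{2\sigma}\delta_{k-1}^2\le\frac12D_k+\frac L4D_{k-1}.$$

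Since $Lw_k=w_{k-1}$, we conclude that

$$F(\pi)-F(\pi^\star)\le-\frac14\sum_{k=1}^nw_kD_k.$$

By (1), $\pi^\star$ is the unique maximizer, and its row at $s_n$ is $p$.

*(Time-varying policies.)* Suppose that $\pi'$ depends only on the state and the time, and dominates $\pi^\star$. Consider first the MDP in which all states are absorbing with zero reward. It shows that $\pi'$ always plays $u$ at $+$, $s_0$ and the entry states.

Assume inductively that $\pi'$ always plays $p^{k-1}$ at $s_{k-1}$. Make $+$ and $s_{k-1}$ absorbing, with rewards $1$ and $0$. Give $s_k$ its owner's dynamics, with $z_k\alpha^k/X_k$ in place of $v^k$. Let an entry state pay $0$, and stay put or move to $s_k$ with probability $1/2$ each.

Under both policies, the action values at $s_k$ are $z_k\alpha^k$ plus the same constant. Playing $q$ there loses $D_{z_k\alpha^k}(q)$, and the policies agree at all other visited states. Starting from $s_k$ or from the entry state, a visit to $s_k$ can occur at any given time. Domination therefore forces $\pi'$ to play $p^k$ at $s_k$ at all times. By induction, $\pi'=\pi^\star$. □

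## D Policies with memory

**Proof of Theorem 6.2.** Let $W(s)$ be the expected return of $\pi^\flat$ when it is charged $\Omega(q_s)$ while the bit is on, and nothing afterwards. Given the observed history, its action law is a mixture of $q_s$ and $u$, with weights that do not depend on the MDP. Convexity of $\Omega$ gives $V^{\pi^\flat}\ge W$.

Put $m_s(a)=\min\{\pi_s(a),q_s(a)\}$, and let $Q^u$ be the action value of always playing $u$. Then

$$W(s)=\langle m_s,(r+\gamma PW)(s,\cdot)\rangle+\langle q_s-m_s,Q^u(s,\cdot)\rangle-\Omega(q_s),$$

$$V^\pi(s)=\langle m_s,(r+\gamma PV^\pi)(s,\cdot)\rangle+\langle\pi_s-m_s,Q^\pi(s,\cdot)\rangle-\Omega(\pi_s).$$

The vectors $q_s-m_s$ and $\pi_s-m_s$ are nonnegative, and each has mass $\mathrm{TV}(\pi_s,q_s)$. Moreover, $Q^u\ge0$ and $Q^\pi\le x_1$. Hence

$$W-V^\pi\ge e+\gamma\tilde P(W-V^\pi),$$

where $\tilde P(s'|s)=\sum_am_s(a)P(s'|s,a)$ is substochastic and $e(s)=\Omega(\pi_s)-\Omega(q_s)-x_1\mathrm{TV}(\pi_s,q_s)$. By Lemma 4.1(b), $e(s)\ge0$, strictly if $\pi_s\notin K_{x_1}$. Iterating gives $W-V^\pi\ge e$. □

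**Proof of Theorem 6.3.** *(1 implies 2.)* In a single MDP, an optimal stationary policy is also optimal among history-dependent policies.

*(3 implies 1.)* Let $s_+\ne s_-$ attain $\ell^+$ and $\ell^-$. Put $v_+=(1-\ell^+)/(1-\gamma)$ and $v_-=\ell^-/(1-\gamma)$. The length of $I=[\gamma v_-,\,1+\gamma v_+]$ is the right side of condition 3. We can therefore choose $V(s)$ so that

$$Q(s,a):=V(s)+\lambda\log(A\pi_s(a))\in I\qquad\text{for all }s,a.$$

At $s_+$, align the largest entry with the top of $I$, which gives $V(s_+)=v_+$. At $s_-$, align the smallest entry with the bottom of $I$, which gives $V(s_-)=v_-$.

Write $Q(s,a)=t(1+\gamma v_+)+(1-t)\gamma v_-$ with $t=t(s,a)\in[0,1]$. Let $(s,a)$ pay $t$ and lead to $s_+$ with probability $t$, and otherwise to $s_-$. Then

$$Q=r+\gamma PV,\qquad\pi_s=g(Q(s,\cdot)),\qquad V(s)=\langle\pi_s,Q(s,\cdot)\rangle-\Omega(\pi_s).$$

These are the Bellman optimality equations, so $\pi$ is optimal.

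*(2 implies 3.)* Suppose that $\ell_s^++\ell_s^-$ exceeds the bound in condition 3 by $\xi>0$. We construct a policy that is strictly better from $s$ in every MDP. All constants below are independent of the MDP.

Let $\pi^+$ play a most likely action of $\pi$ at times $0,\dots,N$, and follow $\pi$ afterwards. Define $\pi^-$ in the same way with a least likely action. For any policy $\nu$, put

$$Z(\nu)=\mathbb E_s^\nu\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)-\lambda\log(A\pi_{s_t}(a_t))\big].$$

Since $0\le r\le1$,

$$Z(\pi^-)\ge\ell_s^-+\Gamma\ell^--O(\gamma^N),\qquad Z(\pi^+)\le1-\ell_s^++\Gamma(1-\ell^+)+O(\gamma^N).$$

Fix $N$ so that $Z(\pi^-)-Z(\pi^+)\ge\xi/2$ in every MDP.

For a finite trajectory, let $\Lambda^\nu$ be the product of the probabilities that $\nu$ gives to its actions. We have $\Lambda^{\pi^\pm}\le\pi_{\min}^{-N-1}\Lambda^\pi$, where $\pi_{\min}$ is the smallest entry of $\pi$. Hence

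$$\Lambda^\epsilon:=\Lambda^\pi+\epsilon\big(\Lambda^{\pi^-}-\Lambda^{\pi^+}\big)=(1+O(\epsilon))\,\Lambda^\pi,$$

uniformly over trajectories. For small $\epsilon$, these weights are positive. Summing them over the last action gives the weight of the preceding trajectory, because this constraint is linear. Their successive ratios therefore define a policy $\pi^\epsilon$.

In every MDP, the trajectory law of $\pi^\epsilon$ is $\mathbb P^\pi+\epsilon(\mathbb P^{\pi^-}-\mathbb P^{\pi^+})$. Its action laws $p_t$ satisfy $p_t(a)/\pi_{s_t}(a)=1+O(\epsilon)$ uniformly. Thus $\mathrm{KL}(p_t\|\pi_{s_t})\le\chi^2(p_t\|\pi_{s_t})=O(\epsilon^2)$. Since $Z(\pi)=V^\pi(s)$,

$$V^{\pi^\epsilon}(s)=Z(\pi^\epsilon)-\lambda\,\mathbb E_s^{\pi^\epsilon}\sum_{t\ge0}\gamma^t\,\mathrm{KL}(p_t\|\pi_{s_t})\ge V^\pi(s)+\frac{\epsilon\xi}2-O(\epsilon^2).$$

For small $\epsilon>0$, the right side exceeds $V^\pi(s)$ in every MDP, which contradicts condition 2. □
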